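\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}

\title{The exact minimum width of sigmoidal networks\\ whose input length is a power of two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many hidden units per layer does a deep sigmoidal network need in order to approximate every continuous map $[-1,1]^n\to\R^m$ uniformly? We give the exact answer, for every $m$, when $n\ge4$ is a power of two. The minimum width is $n+m$ for $m\le n$, it is $2n$ for $n\le m<2n$, and it is $\max\{2n+1,m\}$ for $m\ge2n$. This holds for non-overlapping convolutional networks and for fully connected networks. The main step is a lower bound that is valid for all $n$ and all continuous nondecreasing activation functions, including ReLU. Its hard targets are built by immersion theory from framed manifolds that come from Mahowald's family $\eta_j$ in the stable homotopy groups of spheres.
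\end{abstract}

\section{Introduction}

A stable method for an inverse problem is a continuous map from $n$ measurements to $m$ unknowns. A family of networks can serve for all such problems only if it is dense in $C(I^n,\R^m)$, where $I^n=[-1,1]^n$. The relevant norm is the uniform one, since the reconstruction should be accurate for every admissible measurement.

With this motivation, Chang \cite{Chang} studied convolutional neural networks (CNNs) with a sigmoidal activation function in which every stride equals the kernel length. They are called non-overlapping CNNs. The arguments in \cite{Chang} apply the classical density theorems \cite{Cybenko,Hornik} to compositions of blockwise functions. They allow arbitrarily large hidden layers, and the paper closes by asking for an accurate count of the hidden neurons.

For a fixed depth the count depends on the accuracy. If the depth is free, there is a threshold that depends only on $n$, $m$ and the activation function $\varphi$. We write $w_\varphi(n,m)$ for the least $w$ such that networks with at most $w$ units in each hidden layer are dense in $C(I^n,\R^m)$. This number is the same for non-overlapping CNNs and for fully connected networks (see Definition \ref{def:net}).

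For $L^p$ approximation the corresponding threshold is known for ReLU and related functions \cite{Park,Cai,Kim}. The uniform norm is harder. Hanin and Sellke \cite{HS} proved $n+1\le w_\varphi\le n+m$ for ReLU. Johnson \cite{Johnson} obtained the lower bound $n+1$ for monotone activation functions, and Kidger and Lyons \cite{KL} obtained the upper bound $n+m+2$ for very general ones. Park et al.\ \cite{Park} settled $(n,m)=(1,2)$ for ReLU, and Kim et al.\ \cite{Kim} proved $w_\varphi\ge m+1$ for $n<m\le2n$. Hwang \cite{Hwang} reduced the problem for leaky ReLU to the approximation of maps by embeddings. This gave the upper bound $\max\{2n+1,m\}$ and some exact values, such as $w_\varphi(2,2)=w_\varphi(2,3)=4$. Chu and Weinkove \cite{CW} have recently connected the problem with immersions of real projective spaces.

The difficulty is to find targets that force many more units than $\max\{n,m\}$. Our first theorem provides them.

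\begin{theorem}\label{thm:lower}
Let $\varphi:\R\to\R$ be continuous and nondecreasing, let $n\ge2$ and $m\ge1$, and let $h$ be the largest power of two with $h\le n$. Then
\[
w_\varphi(n,m)\ge\min\{n,m\}+h .
\]
\end{theorem}

Theorem \ref{thm:lower} is proved in Section \ref{sec:lower}. For $h\le8$ the manifolds in the proof come from projective spaces, and we claim no priority over \cite{Hwang,CW} in those cases. For $h\ge16$ the space $\RP^{h-1}$ does not immerse in $\R^h$, and we use Mahowald's construction \cite{Mahowald} instead.

When $n$ is a power of two, which is the input length of a CNN with kernels of length two, the bound leads to a complete answer. Recall that $\varphi$ is sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

\begin{theorem}\label{thm:exact}
Let $\varphi$ be a nondecreasing sigmoidal function of class $C^2$, and let $n\ge4$ be a power of two. Then
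\[
w_\varphi(n,m)=
\begin{cases}
n+m, & 1\le m\le n,\\
2n, & n\le m<2n,\\
\max\{2n+1,m\}, & m\ge2n.
\end{cases}
\]
\end{theorem}

Theorem \ref{thm:exact} is proved in Section \ref{sec:exact}. It covers the logistic function and, after an affine change, $\tanh$. For $m\le n$ it says that no design is narrower than the obvious one, which carries all inputs and all outputs through every layer. Theorem \ref{thm:lower} gives the same conclusion for ReLU: the upper bound $n+m$ of \cite{HS} is exact whenever $m\le n=2^j$.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We first fix the class of networks.

\begin{definition}\label{def:net}
A network of width $w$ is a map
\[
G=A_M\circ\varphi\circ A_{M-1}\circ\cdots\circ\varphi\circ A_0:\R^n\to\R^m,
\]
where the $A_i$ are affine, $\varphi$ acts coordinatewise, and all intermediate dimensions are at most $w$. It is a non-overlapping CNN if $n=k_1\cdots k_M$ with $k_i\ge1$ and, for $1\le i\le M$, the map $A_{i-1}$ is a convolution with $c_i$ kernels of length and stride $k_i$, each acting on all channels and having a bias. The $i$th hidden layer then has $c_in/(k_1\cdots k_i)$ units.
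\end{definition}

Every network is a non-overlapping CNN with $k_1=n$ and $k_2=\cdots=k_M=1$. The two classes therefore have the same minimum width.

A narrow network is a limit of projections of injective maps. If the target takes the same value at two points, the unused coordinates of the last hidden layer must separate these points. We shall construct a family of such pairs that is too twisted to be separated by $h-1$ coordinates. Obstructions of this type are classical in embedding theory \cite{Sieklucki,AM}. Our task is to realize a large one by a map defined on a cube.

Homology and cohomology have coefficients in $\mathbb F_2$. We write $P=\RP^\infty$, and $u$ or $v$ for the generator of $H^1(P)$. Let $D_t$ be the $t$th space in the Snaith splitting of $\Omega^2S^9$. The next lemma collects the published results that we need from homotopy theory. Spectra are completed at $2$.

\begin{lemma}\label{lem:cited}
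Let $t\ge2$ be a power of two.
\begin{enumerate}
\item[(a)] \emph{(Mahowald \cite{Mahowald}.)} The space $D_t$ is connected and $H^{8t-1}(D_t)=\mathbb F_2$. There is a stable map $g:D_t\to S^0$ such that $Sq^{8t}$ is nonzero on the bottom class of its mapping cone.
\item[(b)] \emph{(Brown and Peterson \cite{BP}.)} Stably, $D_t\simeq\Sigma^{7t}B(t/2)$, where $B(k)$ is the Brown--Gitler spectrum.
\item[(c)] \emph{(Brown and Gitler \cite{BG}.)} The generator $\iota\in H^0(B(k))$ induces a surjection $B(k)_q(Y)\to H_q(Y)$ for every CW complex $Y$ and every $q\le2k+1$.
\item[(d)] \emph{(Kahn and Priddy \cite{KP}.)} There is a stable map $\kappa:P\to S^0$ through which every stable map from a connected CW complex to $S^0$ factors.
\end{enumerate}
\end{lemma}

These results produce the manifolds on which our targets are modelled. The following lemma is a geometric form of the factorization of $\eta_j$ through the double transfer (compare \cite{Minami,HK}). We do not claim it as new, but we include the derivation.

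\begin{lemma}\label{lem:manifold}
For every power of two $h\ge2$ there are a closed, connected, stably parallelizable manifold $N$ of dimension $h$ and a class $u\in H^1(N)$ with $u^{h-1}\ne0$.
\end{lemma}

\begin{proof}
For $h=2,4,8$ take $N=\RP^{h-1}\times S^1$. Now let $h=8t$ with $t\ge2$.

By (d), $g=\kappa\circ\tilde g$ for a stable map $\tilde g:D_t\to P$. This gives a map from the cone of $g$ to the cone of $\kappa$ that is the identity on the bottom cell. In degree $h$ it induces $\tilde g^*:H^{h-1}(P)\to H^{h-1}(D_t)$. By (a) and the naturality of $Sq^h$, the class $\tilde g^*u^{h-1}$ is the nonzero element $z$ of $H^{h-1}(D_t)$.

By (c) there is a stable map $\alpha:S^t\to B(t/2)\wedge P$ with $\alpha^*(\iota\otimes v^t)\ne0$. The operation $\theta=Sq^{t/2}\cdots Sq^2Sq^1$ has degree $t-1$, and $\theta v=v^t$. Steenrod operations of positive degree vanish on a sphere. The Cartan formula therefore gives
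\[
\alpha^*\bigl(\chi(\theta)\iota\otimes v\bigr)=\alpha^*(\iota\otimes\theta v)\ne0,
\]
where $\chi$ is the conjugation of the Steenrod algebra. In particular $\chi(\theta)\iota\ne0$, so this class corresponds to $z$ under (b). Hence
\[
\beta=(\tilde g\wedge1)\circ\Sigma^{7t}\alpha:S^h\to P\wedge P
\quad\text{satisfies}\quad
\beta^*(u^{h-1}\otimes v)\ne0.
\]

The stable homotopy groups of $P\wedge P$ are finite $2$-groups, so completion does not change them. Moreover $P\wedge P$ is a stable summand of $(P\times P)_+$. By the Pontryagin--Thom theorem, $\beta$ is represented by a closed stably framed $h$-manifold with a map to $P\times P$, and $u^{h-1}v$ evaluates to $1$ on it. Let $N$ be a component on which the value is $1$.
\end{proof}

We also need immersion theory in the following local form.

\begin{lemma}\label{lem:hprinciple}
Let $K$ be a compact smooth polyhedron of dimension less than $n$ in an $n$-manifold $V$, and let $B\subset A\subset K$ be compact. Let $F_y:T_yV\to\R^n$, $y\in A$, be a continuous family of isomorphisms. Let $f$ be a smooth map to $\R^n$, defined near $B$, with $df=F$ on $B$. Then there is a local diffeomorphism $f'$ from a neighbourhood of $A$ to $\R^n$ such that $f'=f$ near $B$, and $df'|_A$ is homotopic to $F$ through isomorphisms, relative to $B$.
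\end{lemma}

\begin{proof}
Suppose that $A$ and $B$ are subpolyhedra, that $F$ is defined near $A$, and that $F=df$ near $B$. The statement is then the relative Smale--Hirsch--Gromov $h$-principle near a polyhedron of positive codimension \cite{Hirsch,Gromov}, \cite[Section 7.2]{EM}.

In general, extend $F$ continuously to a neighbourhood of $A$. Replace it by $\rho\,df+(1-\rho)F$, where the cutoff function $\rho$ equals $1$ near $B$ and is supported very close to $B$. This changes $F|_A$ by a homotopy through isomorphisms, relative to $B$. Now enlarge $A$ and $B$ to subpolyhedra of a fine subdivision of $K$.
\end{proof}

The next theorem is the main construction. It realizes a given double cover as a family of double points of a map between open subsets of $\R^n$. The cover need not embed in $\R^n$. We let its image cross itself, and we use the fact that the resulting constraints on the map form finite trees.

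\begin{theorem}\label{thm:realize}
Let $U$ be an $n$-manifold that immerses in $\R^n$, and let $K\subset U$ be a compact smooth polyhedron of dimension less than $n$. Let $\tilde U\to U$ be a double cover with involution $\tau$, and let $\tilde K$ be the preimage of $K$. Then there are a continuous map $\xi:\tilde K\to\R^n$ and a local diffeomorphism $f$ from a neighbourhood of $\xi(\tilde K)$ to $\R^n$ such that
\[
\xi(\tau p)\ne\xi(p)\quad\text{and}\quad f(\xi(\tau p))=f(\xi(p))\qquad\text{for all }p\in\tilde K.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the map $\xi$.} Let $\xi_0:\tilde U\to\R^n$ be the covering map followed by an immersion, so that $\xi_0\circ\tau=\xi_0$. Embed $\tilde U$ in a Euclidean space, and put $\xi=\xi_0+R$, where $R$ is a polynomial map of degree at most $2n+1$ on that space. If the coefficients of $R$ are small, then $\xi$ is a local diffeomorphism near $\tilde K$. Each $p\in\tilde K$ then defines a germ of a diffeomorphism
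\[
\gamma_p=\xi\circ\tau\circ(\xi|_{\text{near }p})^{-1},
\]
which sends $\xi(p)$ to $\xi(\tau p)$. We have $\gamma_{\tau p}=\gamma_p^{-1}$. Write $d\gamma_p$ for its derivative at $\xi(p)$. We take $R$ so small that every product of at most $n$ matrices $d\gamma_p$ is at distance less than $1/2$ from the identity matrix $\mathbf 1$, in operator norm.

Form a graph with vertex set $Y=\xi(\tilde K)$. For each pair $\{p,\tau p\}\subset\tilde K$ it has one edge, which joins $\xi(p)$ and $\xi(\tau p)$. We claim that for almost every $R$ this graph has no loop, no multiple edge, no other cycle, and no path with $n+1$ edges.

It suffices to consider $r\le n+1$ distinct consecutive edges. They are given by $p_1,\dots,p_r\in\tilde K$ such that the $2r$ points $p_i,\tau p_i$ are distinct and
\[
\xi(\tau p_i)=\xi(p_{i+1}).
\]
The values of $R$ at $2r$ distinct points can be prescribed freely. These equations are therefore independent affine conditions on $R$. The tuple $(p_1,\dots,p_r)$ ranges over finitely many manifolds of dimension at most $r(n-1)$. A cycle of length $r\ge1$ imposes $rn>r(n-1)$ scalar conditions. A path with $n+1$ edges imposes $n^2>(n+1)(n-1)$ conditions. In both cases the bad $R$ lie in the images of finitely many manifolds of smaller dimension than the space of all $R$. This proves the claim, and we fix such an $R$.

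In particular $\xi(\tau p)\ne\xi(p)$. The map $\xi$ is locally injective and $\tilde K$ is compact, so the vertex degrees are bounded. All components of the graph are thus finite trees, of bounded size and of diameter at most $n$.

Call a subset of $Y$ \emph{saturated} if it is a union of components. Being joined by a walk with at most $n$ edges is a closed relation on $Y$. Hence the space $Q$ of components is compact and metrizable, and the projection $\pi:Y\to Q$ is closed. It follows that every compact saturated set has arbitrarily small compact saturated neighbourhoods in $Y$.

\emph{Step 2: the graph near a component.} Fix $y_0\in Y$, and let $T$ be the vertex set of its component. For $a\in T$ let $\Gamma_a$ be the composition of the germs $\gamma_p$ along the unique path from $y_0$ to $a$. On a small open ball $O$ about $y_0$, these germs define diffeomorphisms $\Gamma_a:O\to O_a$ with disjoint images.

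Take $O$ small enough. By compactness, every $p'\in\tilde K$ with $\xi(p')\in O_a$ then lies in a prescribed small neighbourhood of one of the finitely many $p\in\tilde K$ with $\xi(p)=a$. If $b=\xi(\tau p)$, then
\begin{equation}\label{eq:local}
\gamma_{p'}=\Gamma_b\circ\Gamma_a^{-1}\quad\text{near }\xi(p').
\end{equation}
So $Y\cap\bigcup_aO_a$ is saturated. Each component in it has the form $\{\Gamma_a(y):a\in T'\}$, where $y\in O$ and $T'$ is a subtree of $T$.

Let $Y_r$ be the union of the components with at least $r$ vertices. The description just given shows that $Y_r$ is closed. If $|T|=r$, it also shows that every $y\in O\cap Y_r$ has the full component $\{\Gamma_a(y):a\in T\}$, with an edge near each edge of $T$. In particular $O\cap Y_r$ lies in the image of $\tilde K$ under a single local branch of $\xi$. Lemma \ref{lem:hprinciple} therefore applies to its compact subsets.

\emph{Step 3: a formal solution.} We seek $f$ with $f\circ\gamma_p=f$, as germs, for all $p\in\tilde K$. Its derivative would be a map $F:Y\to GL_n(\R)$ with
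\begin{equation}\label{eq:formal}
F(\xi(\tau p))\,d\gamma_p=F(\xi(p)).
\end{equation}
Near a component, setting $F=d(\Gamma_a^{-1})$ on $O_a$ solves \eqref{eq:formal}, by \eqref{eq:local}. If $O$ is small, this solution satisfies $\|F-\mathbf 1\|<1/2$. Both conditions are convex in $F$. A partition of unity on $Q$ thus gives a continuous solution $F:Y\to GL_n(\R)$ of \eqref{eq:formal}.

If $F$ and $F'$ solve \eqref{eq:formal} on a saturated set, then $F'F^{-1}$ is constant on its components. Conversely, if $F$ is a solution and $L:Q\to GL_n(\R)$ is continuous, then $(L\circ\pi)F$ is a solution.

\emph{Step 4: a genuine solution.} Call a compact saturated set $Z$ \emph{good} if there are a smooth map $f$, defined near $Z$ in $\R^n$, and a continuous solution $F:Y\to GL_n(\R)$ of \eqref{eq:formal} such that
\[
df=F\ \text{on }Z,\qquad f\circ\gamma_p=f\ \text{as germs whenever }p\in\tilde K,\ \xi(p)\in Z.
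\]
Compact saturated subsets of good sets are good. For large $r$ the set $Y_r$ is empty, and it is good by Step 3. We show that $Y_r$ is good if $Y_{r+1}$ is good.

The identity $f\circ\xi\circ\tau=f\circ\xi$ holds on a neighbourhood of $\tilde K\cap\xi^{-1}(Y_{r+1})$ in $\tilde U$. So the germ condition holds on a small compact saturated neighbourhood $Z$ of $Y_{r+1}$. There $df\,F^{-1}$ is close to $\mathbf 1$ and descends to $\pi(Z)$. By Tietze's theorem it extends to a map $L:Q\to GL_n(\R)$. Replacing $F$ by $(L\circ\pi)F$ shows that $Z$ is good.

The set $Y_r\setminus\operatorname{int}Z$ is compact, and its points lie in components with exactly $r$ vertices. By Step 2 it is covered by finitely many compact saturated sets
\[
C=\bigsqcup_{a\in T}\Gamma_a(A),\qquad A\subset O\cap Y_r\ \text{compact},\quad |T|=r.
\]
It remains to show that $Z\cup C$ is good whenever $Z$ is good.

Put $B=A\cap Z$. Lemma \ref{lem:hprinciple} gives a local diffeomorphism $f'$ near $A$ that equals $f$ near $B$. Near $\Gamma_a(A)$ use the map $f'\circ\Gamma_a^{-1}$. Since $Z$ is saturated, $\Gamma_a(A)\cap Z=\Gamma_a(B)$. The germ condition on $Z$ shows that $f'\circ\Gamma_a^{-1}=f$ near this set. These maps therefore glue to a local diffeomorphism $\hat f$ near $Z\cup C$. It satisfies the germ condition by \eqref{eq:local}.

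The map $d\hat f\,F^{-1}$ descends to $\pi(Z\cup C)$ and equals $\mathbf 1$ on $\pi(Z)$. On $\pi(C)\cong A$ it is homotopic to $\mathbf 1$ relative to $B$. It is thus homotopic to the constant $\mathbf 1$ on all of $\pi(Z\cup C)$. By Borsuk's homotopy extension theorem it extends to a map $L:Q\to GL_n(\R)$. The pair $\hat f$, $(L\circ\pi)F$ shows that $Z\cup C$ is good.

By downward induction $Y=Y_1$ is good, which proves the theorem.
\end{proof}

We can now prove Theorem \ref{thm:lower}.

\begin{proof}
\emph{The target.} Take $N$ and $u$ from Lemma \ref{lem:manifold}, and let $K$ be the $(h-1)$-skeleton of a smooth triangulation of $N$. The restriction $H^{h-1}(N)\to H^{h-1}(K)$ is injective, so $u^{h-1}\ne0$ on $K$. Remove from $N$ a point outside $K$, and let $U$ be the product of the remainder with $\R^{n-h}$. This is a connected, open, stably parallelizable $n$-manifold. It is therefore parallelizable, and it immerses in $\R^n$ \cite{Hirsch,Gromov}. Apply Theorem \ref{thm:realize} to the double cover classified by $u$.

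Let $\mu=\min\{n,m\}$ and $D=\{z\in\R^\mu:|z|\le\delta\}$. For small $\delta>0$, the local inverses of $f$ give a continuous map $X:\tilde K\times D\to\R^n$ with
\begin{equation}\label{eq:X}
f(X(p,z))=f(\xi(p))+(z,0),\qquad X(p,z)\ne X(\tau p,-z).
\end{equation}
After rescaling the input, the image of $X$ lies in $I^n$. Choose a continuous target $f^*:I^n\to\R^m$ whose first $\mu$ coordinates agree with those of $f$ on this image.

\emph{Reduction to an injective map.} Suppose that networks of width $w=\mu+h-1$ are dense. Then $w\ge n$. Indeed, otherwise every network is constant on some line through the origin and cannot approximate $|x|^2$.

Choose a network within distance $\delta/2$ of $f^*$, keep its first $\mu$ outputs, and pad all hidden layers to $w$ units. Replace $\varphi(s)$ by the strictly increasing function $\varphi(s)+\varepsilon s$, and perturb all matrices to have full rank. Then complete the last affine map to an invertible one. If the perturbations are small, we obtain an injective continuous map
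\[
E:I^n\to\R^\mu\times\R^{h-1}
\]
whose first component is at distance less than $\delta$ from the first $\mu$ coordinates of $f^*$.

\emph{The obstruction.} Put
\[
\Psi(p,z)=E(X(p,z))-E(X(\tau p,-z)).
\]
This map has no zero, and $\Psi(\tau p,-z)=-\Psi(p,z)$. By \eqref{eq:X}, its first component $\Psi'$ satisfies $|\Psi'(p,z)-2z|<2\delta$.

Let $\lambda$ be the real line bundle over $K$ with $w_1(\lambda)=u$. The quotient of $\tilde K\times D$ by $(p,z)\mapsto(\tau p,-z)$ is the disc bundle of $\mu\lambda$. Over it, $\Psi$ is a nowhere vanishing section of $\mu\lambda\oplus(h-1)\lambda$. The mod $2$ Euler class of this bundle, relative to the restriction of $\Psi$ to the sphere bundle $|z|=\delta$, is therefore zero.

On the sphere bundle, however, the straight homotopy from $\Psi$ to $(2z,0)$ has no zero. The same relative class thus equals $\Theta\smile u^{h-1}$, where $\Theta$ is the Thom class of $\mu\lambda$. It is nonzero by the Thom isomorphism. This contradiction proves Theorem \ref{thm:lower}.
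\end{proof}

For $n=m=2^j$, the proof gives one continuous map that stays at a fixed positive distance from every network of width $2n-1$, whatever its depth and weights.

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

For the upper bounds we show that a sigmoidal network can reproduce any smooth embedding without extra units. Hwang \cite{Hwang} proved the corresponding statement for leaky ReLU. We use Lie brackets, as is common in the control-theoretic study of deep networks \cite{CLT}.

\begin{lemma}\label{lem:embedding}
Let $\varphi$ be sigmoidal and of class $C^2$, and let $w\ge2$. Every smooth embedding $E:I^n\to\R^w$ is a uniform limit of networks of width $w$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the set of networks $\R^w\to\R^w$ of width $w$. It is closed under composition, and under composition with affine maps. Let $\mathfrak g$ be the set of smooth vector fields $V$ on $\R^w$ such that, for every compact set $C$,
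\[
\inf_{G\in\mathcal N}\ \sup_{x\in C}|G(x)-x-tV(x)|=o(|t|)\qquad(t\to0).
\]
Composing approximants shows that $\mathfrak g$ is closed under linear combinations. It is invariant under linear changes of coordinates and closed under locally uniform limits. By Euler's method, the flow of any $V\in\mathfrak g$ is a uniform limit of networks on each compact set where it is defined. The commutator of the time-$t$ flows of $V$ and $W$ is $x+t^2[V,W](x)+o(t^2)$, and exchanging $V$ and $W$ gives the opposite sign. So $\mathfrak g$ is closed under brackets.

There is a point $s_0$ with $\varphi'(s_0)\varphi''(s_0)\ne0$, since otherwise $(\varphi')^2$ would be constant and $\varphi$ affine. Uniformly on bounded sets,
\[
\frac{\varphi(s_0+\varepsilon s)-\varphi(s_0)}{\varepsilon\varphi'(s_0)}=s+c\varepsilon s^2+o(|\varepsilon|),\qquad c\ne0.
\]
Hence affine maps are limits of networks, and $\mathfrak g$ contains all affine fields. Using the parameter $\varepsilon$ in the first unit and $\varepsilon^2$ in the others gives $x_1^2\partial_1\in\mathfrak g$. For $a\ge1$ we have
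\begin{align*}
[x_2^a\partial_1,\,x_1^2\partial_1]&=2x_1x_2^a\partial_1,\\
[x_2^a\partial_1,\,x_1x_2\partial_1]&=x_2^{a+1}\partial_1,\\
[x_2^a\partial_1,\,x_1\partial_2]&=x_2^a\partial_2-ax_1x_2^{a-1}\partial_1.
\end{align*}
By induction $\mathfrak g$ contains $x_2^a\partial_1$ and $x_2^a\partial_2$ for all $a$. By linear invariance it contains $\ell(x)^a\partial_i$ for every linear form $\ell$ and every $i$. These fields span the polynomial fields, so $\mathfrak g$ contains every smooth field.

The maps $E_t(x)=E(0)+(E(tx)-E(0))/t$ form a smooth isotopy from an affine embedding $E_0$ to $E_1=E$. Its velocity extends to a compactly supported time-dependent field on $\R^w$. Thus $E=\Phi\circ E_0$, where $\Phi$ is the time-one map of that field. Replacing the field by one that is piecewise constant in time approximates $\Phi$ by compositions of flows, and hence by networks.
\end{proof}

In even dimensions one coordinate can be saved from Whitney's bound $2n+1$. The reason is a classical orientation argument for double curves; see also \cite{Hwang}.

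\begin{lemma}\label{lem:even}
Let $n\ge4$ be even. Every continuous map $I^n\to\R^{2n-1}$ is a uniform limit of smooth maps $f$ for which there is a smooth function $e$ such that $(f,e):I^n\to\R^{2n}$ is an embedding.
\end{lemma}

\begin{proof}
Extend the given map to $\R^n$. By Hirsch's theorem \cite{Hirsch} it is a uniform limit of immersions $f:\R^n\to\R^{2n-1}$. By transversality we may take $f$ to have normal crossings. There are no triple points, because $3n<2(2n-1)$. The set
\[
\Delta=\{(x,y):x\ne y,\ f(x)=f(y)\}
\]
is a one-dimensional submanifold of $\R^{2n}$. It is a closed subset, because $f$ is locally injective.

Orient $\Delta$ as a regular level set of $f(x)-f(y)$. The exchange $(x,y)\mapsto(y,x)$ preserves the orientation of $\R^{2n}$, since $n$ is even. It acts by $-1$ on the target $\R^{2n-1}$, and so it reverses the orientation of $\Delta$. An orientation-reversing homeomorphism of a line or a circle has a fixed point, while the exchange has none on $\Delta$. Hence it maps no component of $\Delta$ to itself.

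Choosing one component from each exchanged pair splits $\Delta$ into closed sets $\Delta_+$ and $\Delta_-$. Let $C_\pm$ be the projection of $\Delta_\pm\cap(I^n\times I^n)$ to the first factor. These sets are compact, and they are disjoint because there are no triple points. Take a smooth function $e$ equal to $\pm1$ on $C_\pm$. Then $(f,e)$ is an injective immersion of $I^n$.
\end{proof}

Theorem \ref{thm:exact} now follows from Theorem \ref{thm:lower} and these two lemmas.

\begin{proof}
\emph{Upper bounds.} By Lemma \ref{lem:embedding}, width $w$ suffices if every smooth target $f$ is a uniform limit of coordinate projections of embeddings $I^n\to\R^w$. The graph of $f$ gives $w=n+m$. If $m<2n$, pad $f$ with zeros and apply Lemma \ref{lem:even}; this gives $w=2n$. If $w=\max\{2n+1,m\}$, embeddings are dense in $C(I^n,\R^w)$ by Whitney's theorem.

\emph{Lower bounds.} For $m<2n$ they are given by Theorem \ref{thm:lower} with $h=n$. Let $m\ge2n$. A network of width less than $m$ takes its values in an affine hyperplane. It cannot approximate a map whose image contains the vertices of an $m$-simplex. So $w_\varphi\ge m$.

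It remains to exclude width $2n$ when $m=2n$. As in Section \ref{sec:lower}, such a network is a uniform limit of injective maps. Choose distinct interior points $a,b\in I^n$, a small $\delta>0$, and a continuous target with
\[
f(a+y)=(y,0),\qquad f(b+z)=(0,-z)\qquad(|y|,|z|\le\delta).
\]
Let $E$ be continuous with $\|E-f\|<\delta/2$. Then $E(a+y)-E(b+z)$ is within $\delta$ of $(y,z)$ on the ball $|(y,z)|\le\delta$. By Brouwer's theorem it has a zero, so $E$ is not injective. Hence $w_\varphi\ge2n+1$, as was also shown in \cite{Kim}.
\end{proof}

The theorem also counts convolution kernels. Consider one convolution of length and stride $k=2^j\ge4$, followed by any number of convolutions of length one. Such a CNN applies the same network to each block of an arbitrarily long input. These CNNs approximate all continuous blockwise maps with $m$ output channels if and only if $w_\varphi(k,m)$ kernels per layer are allowed.

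\section{Numerical examples}

Table \ref{tab} evaluates Theorem \ref{thm:exact} for $n=512$ measurements. The middle row is the best of the lower bounds $n+1$ from \cite{Johnson}, $m+1$ for $n<m\le2n$ from \cite{Kim}, and the trivial bound $m$. Each additional output costs one unit per layer until $m=n$. The next $n-1$ outputs cost nothing.

\begin{table}[h]
\centering
\caption{Minimum width for $n=512$.}\label{tab}
\begin{tabular}{lccccccc}
\hline
Number of outputs $m$ & 1 & 128 & 512 & 784 & 1023 & 1024 & 4096\\
\hline
Lower bounds of \cite{Johnson,Kim} & 513 & 513 & 513 & 785 & 1024 & 1025 & 4096\\
Exact value & 513 & 640 & 1024 & 1024 & 1024 & 1025 & 4096\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have determined the minimum width of sigmoidal networks for uniform approximation, for every number of outputs, when the input length $n\ge4$ is a power of two. The new tool is Theorem \ref{thm:realize}, which turns a double cover of an open parallelizable manifold into a target that narrow networks cannot approximate.

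Other input lengths are not settled here. If $n=2^j+r$ with $0<r<2^j$, our arguments give
\[
n+m-r\le w_\varphi(n,m)\le n+m\quad(m\le n),\qquad
2n-r\le w_\varphi(n,m)\le2n+1\quad(n\le m\le2n).
\]
The proofs also give no useful estimate of the depth needed at the minimum width, or of the error that remains below it.

\end{document}
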